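# THE MINIMAL INDEX SETS AT A PARETO MINIMUM: WHICH OCCUR, AND IN HOW MANY VARIABLES

Claude

*Autonomous unpublished manuscript*

Zlobec's conditions for a Pareto minimum are stated in terms of minimal index sets of active constraints. We ask which index sets can occur for $m$ finite convex criteria on $R^n$, without side constraints. For the systems obtained by omitting one criterion, we answer the question for every $n$. For all subfamilies of criteria at once, we characterize the possibilities in three classes: convex, differentiable convex, and analytic convex criteria. For $m\ge3$, the number of variables needed in the worst case is exactly $m-1$ in the first class, exactly $2m-4$ in the second, and $2^{m/2}$, within a factor $m^2$, in the third.

Key words: Pareto minimum, minimal index set of active constraints, directions of constancy, union-closed family, span program.

## 1. INTRODUCTION

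Let $\Phi^k$, $k\in P=\{1,\dots,m\}$, be convex functions on $R^n$. A point $x^*$ is a Pareto minimum if no criterion can be lowered from its value at $x^*$ without raising another. Zlobec [13] characterized such points using the theory of [2]. His conditions involve the cones of directions of constancy and the index sets $P^r_=(x^*)$, which list the criteria that still cannot be lowered when the criterion $r$ is given up. He notes that the cones are subspaces when the criteria are analytic.

In [13] the index sets are computed from given criteria. Here we prescribe the sets and ask whether suitable criteria exist, and how many variables they need. Giving up several criteria at a time leads to the *pattern* of $x^*$: the collection of all subfamilies of criteria for which $x^*$ is a Pareto minimum.

Earlier work on subfamilies goes in the opposite direction. Ward [12] and Ehrgott and Nickel [4] describe Pareto minima through subfamilies whose size is bounded in terms of $n$. Hamada et al. [6] show that, for smooth strongly convex criteria satisfying a rank condition, the Pareto sets of the subfamilies fit together like the faces of a simplex. We know of no study of the inverse question.

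Section 2 settles the question for the sets $P^r_=(x^*)$, where smoothness makes no difference. Section 3 characterizes the patterns. Section 4 contains the main result: the worst-case number of variables is $m-1$ for convex criteria, about twice that for differentiable ones, and exponential for analytic ones. The analytic case uses ideas from the theory of span programs, credited where they appear.

## 2. THE INDEX SETS OF THE MULTI-LAGRANGIAN CONDITIONS

Throughout, $m\ge2$, the criteria are finite and convex, and $x^*$ is a Pareto minimum. We normalize $x^*=0$ and $\Phi^k(0)=0$. Any $n$-dimensional real vector space may stand for $R^n$, and unused variables may be added freely. For $S\subseteq P$ put
$$F_S=\{x:\Phi^k(x)\le0,\ k\in S\},\qquad S_==\{k\in S:\Phi^k=0\text{ on }F_S\}.$$
For $S=P^r=P\setminus\{r\}$ these are the sets $F^r(x^*)$ and $P^r_=(x^*)$ of [13]. The pattern is
$$\mathcal U=\{S\subseteq P:S_==S\}.$$
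It contains $\emptyset$ and $P$. By averaging points of $F_S$, we can fix $v^S\in F_S$ such that
$$\Phi^k(v^S)<0,\qquad k\in S\setminus S_=. \tag{2.1}$$

**2.1. Lemma.** *The pattern is closed under unions, and $S_=$ is its largest member contained in $S$.*

Proof. If $A\subseteq S$, then $A_=\subseteq S_=$. Hence $S_=$ contains every member of $\mathcal U$ contained in $S$, and this gives closure under unions. It remains to show that $S_=\in\mathcal U$. Suppose that $x\in F_{S_=}$ and $\Phi^k(x)<0$ for some $k\in S_=$. For small $\varepsilon>0$, the point $(1-\varepsilon)v^S+\varepsilon x$ lies in $F_S$ and makes $\Phi^k$ negative, a contradiction. ■

Now let arbitrary sets $T^r\subseteq P^r$, $r\in P$, be given. Write $r\succeq k$ if $k\notin T^r$. This relation is reflexive. If it is transitive, it partially orders the *classes* of mutually related indices.

**2.2. Theorem.** *There are convex criteria on $R^n$ with a Pareto minimum at which $P^r_==T^r$ for all $r\in P$ if, and only if, $\succeq$ is transitive and*
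$$n\ge m-c,$$
*where $c$ is the number of minimal classes. The criteria can then be chosen as convex polynomials of degree at most two.*

Proof. *Necessity.* By Lemma 2.1, $r\succeq k$ means that every member of $\mathcal U$ containing $k$ contains $r$. This relation is transitive. Remove from $P$ one index of each minimal class, call the remainder $P'$, and write $v^r$ for $v^{P^r}$. We claim that
$$\text{the } m-c \text{ vectors } v^r,\ r\in P',\text{ are linearly independent.} \tag{2.2}$$
Otherwise there is an equation
$$w=\sum_{r\in A}\alpha_rv^r=\sum_{r\in B}\alpha_rv^r,$$
where $A,B\subseteq P'$ are disjoint, $A\ne\emptyset$, and the $\alpha_r$ are positive with total sum one. For $k\notin A$, convexity gives
$$\Phi^k(w)\le\sum_{r\in A}\alpha_r\Phi^k(v^r)\le0 .$$
For $k\in A$, the second representation gives $\Phi^k(w)\le0$. Since $0$ is a Pareto minimum, all $\Phi^k(w)$ vanish. Thus $\Phi^k(v^r)=0$ whenever $r\in A$ and $k\notin A$. By (2.1), $A$ is closed downwards. It therefore contains a whole minimal class, contrary to $A\subseteq P'$.

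*Sufficiency.* For $x\in R^m$ and a class $Z$, put $\sigma_Z=\sum_{k\in Z}x_k$. We work on the $(m-c)$-dimensional subspace where $\sigma_Z=0$ for every minimal class. For $k\in Z$ define
$$\Phi^k(x)=|Z|x_k-\sigma_Z+\sigma_Z^2-\sum_{Z'\succ Z}\sigma_{Z'} .$$
Let $S$ be closed upwards and let $x\in F_S$. Go through the classes $Z\subseteq S$ from the top. If $\sigma_{Z'}=0$ for all $Z'\succ Z$, then $\sum_{k\in Z}\Phi^k(x)=|Z|\sigma_Z^2$. Hence $\sigma_Z=0$, and $\Phi^k(x)=0$ for $k\in Z$. So $S\in\mathcal U$. Taking $S=P$ shows that $0$ is a Pareto minimum, and taking $S=T^r$ gives $T^r\subseteq P^r_=$.

For the opposite inclusion let $r\in Z$, and let $e_k$ denote the unit vectors. Take $x=e_r/2$ if $Z$ is not minimal, and $x=e_r-|Z|^{-1}\sum_{k\in Z}e_k$ if it is. In both cases $\Phi^k(x)$ is zero for $k\in T^r$ and negative for $k\in P^r\setminus T^r$. ■

The restricted Lagrangian of [13, Theorem 3.1] is a sum over the indices outside $\bigcup_rP^r_=$. Such an index lies below every other, which forces $c=1$. This gives the following.

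**2.3. Corollary.** *If $m\ge n+2$, the restricted Lagrangian has no terms at any Pareto minimum.* ■

## 3. THE CHARACTERIZATION OF PATTERNS

Call a family $\mathcal U$ of subsets of $P$ *admissible* if it is closed under unions and contains $\emptyset$ and $P$. Let $S^\circ$ denote its largest member contained in $S$. A *cone system* for $\mathcal U$ consists of convex cones $Y_A\subseteq R^m$, $A\in\mathcal U$, each containing $0$, such that:

(i) $Y_B\subseteq Y_A$ whenever $A\subseteq B$, and every vector of $Y_A$ vanishes on $A$;

(ii) for $A\in\mathcal U$ and $S\supseteq A$, the cone $Y_A$ contains a vector negative at every index of $S\setminus A$ if, and only if, $S^\circ=A$.

**3.1. Theorem.** *Let $\mathcal U$ be admissible.*

(a) *$\mathcal U$ is the pattern of piecewise linear convex criteria in $m-1$ variables.*

(b) *$\mathcal U$ is the pattern of differentiable convex criteria if, and only if, it has a cone system in which $Y_\emptyset$ is a subspace.*

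(c) *$\mathcal U$ is the pattern of analytic convex criteria if, and only if, it has a cone system consisting of subspaces. It is then the pattern of convex polynomials of degree at most two in at most $m^22^{m/2}$ variables.*

We need two lemmas. For subsets $C_k$ of a space $X$ we write $C_S=\bigcap_{k\in S}C_k$, with $C_\emptyset=X$.

**3.2. Lemma.** *Let $(Y_A)$ be a cone system for $\mathcal U$. Suppose that a linear map $G:X\to R^m$ and convex cones $C_k\subseteq X$ containing $0$ satisfy:*

(α) *$GC_A\subseteq Y_A$ for $A\in\mathcal U$;*

(β) *$(Gx)_k=0$ for $x\in C_k$;*

(γ) *for each $S\subseteq P$ there is $w\in C_{S^\circ}$ such that $Gw$ is negative on $S\setminus S^\circ$.*

*Let $h_k\ge0$ be differentiable and convex, with zero set $C_k$. Then the criteria $\Phi^k(x)=(Gx)_k+h_k(x)$ have the pattern $\mathcal U$ at $0$.*

Proof. Since $\nabla h_k(0)=0$, a small positive multiple of the vector in (γ) shows that $S_=\subseteq S^\circ$. So the pattern is contained in $\mathcal U$.

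Conversely, let $B\in\mathcal U$ and $x\in F_B$. Put $T=\{k\in B:x\in C_k\}$ and $A=T^\circ$. The vector $y=Gx$ lies in $Y_A$ and vanishes on $T$. On $B\setminus T$ we have $y_k\le-h_k(x)<0$. By (ii), some $y'\in Y_A$ is negative on $T\setminus A$. For small $\varepsilon>0$, the vector $y+\varepsilon y'\in Y_A$ is then negative on $B\setminus A$. By (ii) again, $A=B^\circ=B$. Thus $T=B$, and $\Phi^k(x)=0$ for all $k\in B$. ■

**3.3. Lemma.** *Let $Y_S\subseteq R^p$, $S\subseteq P$, be subspaces with $Y_T\subseteq Y_S$ whenever $S\subseteq T$. There are a space $X$ of dimension at most $pm2^{m/2}$, a linear map $G:X\to R^p$ and subspaces $C_k\subseteq X$ such that $GC_S=Y_S$ for every $S\subseteq P$.*

Proof. Split $P$ into sets $I$ and $J$ with $|J|=\lfloor m/2\rfloor$. Let $\Pi_S$ be the orthogonal projector onto $Y_S$. An element of $X$ is a list of vectors of $R^p$,
$$y,\qquad u_A\ \ (A\subseteq I),\qquad s_{B,j}\ \ (j\in B\subseteq J),$$
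subject to
$$y=\sum_{A\subseteq I}\Pi_{A\cup B}\,u_A+\sum_{j\in B}s_{B,j}\qquad\text{for every }B\subseteq J. \tag{3.1}$$
The other entries determine $y$, so
$$\dim X\le p\big(2^{|I|}+|J|2^{|J|-1}\big)\le p\big(\sqrt2+m/4\big)2^{m/2}\le pm2^{m/2}.$$
Let $G$ select the entry $y$. For $i\in I$, define $C_i$ by the equations $u_A=0$ for all $A\not\ni i$. For $j\in J$, define $C_j$ by the equations $s_{B,j}=0$ for all $B\ni j$.

Fix $S$, and put $A_0=S\cap I$, $B_0=S\cap J$. On $C_S$, equation (3.1) for $B_0$ reads
$$y=\sum_{A\supseteq A_0}\Pi_{A\cup B_0}u_A,$$
and every term lies in $Y_S$.

Conversely, given $y\in Y_S$, set $u_{A_0}=y$ and all other $u_A=0$. If $B\subseteq B_0$, then $y\in Y_{A_0\cup B}$, so (3.1) holds with all $s_{B,j}=0$. For each other $B$, choose one $j\in B\setminus B_0$, put $s_{B,j}=y-\Pi_{A_0\cup B}y$, and let the remaining entries be zero. The resulting list lies in $C_S$. ■

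Remark. For $p=1$ the lemma is a statement about monotone span programs [8], or linear secret sharing. The construction applies one of the two classical sharing schemes (see [7]) to each half of $P$, in the spirit of the square-root protocols of [5]. For that case, [1] gives an exponent of about $0.76\,m$. We recall, without being able to confirm it, a recent announcement of the exponent $m/2$ by O. Nir, and we claim no priority for the case $p=1$ or for the splitting idea. Patterns require the version for arbitrary decreasing families of subspaces.

Proof of Theorem 3.1. (a) On $R^m$ define
$$\Phi^k(x)=x_k-\min_{\emptyset\ne B\in\mathcal U}\frac1{|B|}\sum_{j\in B}x_j .$$
These convex functions are invariant along $(1,\dots,1)$, so they depend on $m-1$ variables. For $B\in\mathcal U$ we have $\sum_{k\in B}\Phi^k\ge0$, so $B$ belongs to the pattern.

Given $S$, let $x$ equal $0$ on $S^\circ$, $-1$ on $S\setminus S^\circ$, and $m$ outside $S$. A member of $\mathcal U$ either lies in $S^\circ$ or has an index outside $S$. All the averages are therefore nonnegative, and $\Phi^k(x)\le x_k$. Hence $S_=\subseteq S^\circ$.

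*Necessity in* (b) *and* (c). Let $\Phi'$ be the Jacobian of the criteria at $0$. The cone of directions of constancy of $\Phi^k$ is
$$D_k=\{d:\Phi^k(\alpha d)=0\text{ for all small }\alpha\ge0\}.$$
On $D_k$ we have $(\Phi'd)_k=0$. Together with $\Phi^k(x)\ge(\Phi'x)_k$ and the convexity of $\Phi^k$, this shows that $D_k$ is convex. If $\Phi^k$ is analytic, it vanishes on the whole line through any $d\in D_k$, so $D_k$ is a subspace. Put
$$Y_A=\Phi'D_A. \tag{3.2}$$
Condition (i) is clear. If $S^\circ=A$, then $v^S\in D_A$, because the segment $[0,v^S]$ lies in $F_S$. Also $\Phi'v^S$ is negative on $S\setminus A$ by (2.1). Conversely, let $d\in D_A$ with $\Phi'd$ negative on $S\setminus A$. A small positive multiple of $d$ shows that $S_=\subseteq A$, so $S^\circ=A$. This proves (ii).

*Sufficiency in* (c). For arbitrary $S\subseteq P$, let $Y_S$ be the sum of the $Y_A$ with $S\subseteq A\in\mathcal U$. This extends the system to a decreasing family in which the vectors of $Y_S$ vanish on $S$. Lemma 3.3 with $p=m$ supplies $G$ and subspaces $C_k$ satisfying (α)–(γ). Apply Lemma 3.2, with $h_k$ the squared Euclidean distance from $C_k$.

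*Sufficiency in* (b). Choose $y^S\in Y_{S^\circ}$ negative on $S\setminus S^\circ$, and let $z^S$ be the indicator vector of $P\setminus S^\circ$. Such coordinates are a familiar device for realizing intersection patterns of convex sets; for that subject see [11]. For nonempty $Q\subseteq P$, let $M_Q$ be the space of vectors indexed by $Q$, modulo constant vectors. Its dimension is $|Q|-1$. Let $[z]_Q\in M_Q$ be the class of the restriction of $z$ to $Q$. Define
$$X=Y_\emptyset\times M_Q,\qquad w^S=(y^S,[z^S]_Q),\qquad C_k=\operatorname{cone}\{w^S:k\in S^\circ\}, \tag{3.3}$$
and let $G$ be the first projection. Conditions (β) and (γ) hold. We also have:

(∗) *If $\emptyset\ne A\subseteq P$ and $x\in C_A$, then $x$ is a nonnegative combination of vectors $w^S$ with $S^\circ\ne\emptyset$ and $S^\circ\supseteq A\cap Q$.*

This is clear if $A\cap Q=\emptyset$. Otherwise, for each $k\in A\cap Q$ write $x=\sum\alpha_Sw^S$ using generators of $C_k$. The restriction $z$ of $\sum\alpha_Sz^S$ to $Q$ is nonnegative, and $z_k=0$. A class in $M_Q$ contains only one vector with least entry zero. So $z$ is the same for all these $k$, and it vanishes on $A\cap Q$. Any one of these representations therefore has the required form. The argument is unaffected if further coordinates are appended to the $w^S$.

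With $Q=P$, (∗) and (i) give (α). Finally, fix a convex $C^\infty$ function $\theta$ that is zero on $(-\infty,0]$ and positive elsewhere. The cone $C_k$ is defined by finitely many linear inequalities $\ell(x)\le0$. Let $h_k$ be the sum of the corresponding functions $\theta(\ell(x))$, and apply Lemma 3.2. ■

## 4. THE NUMBER OF VARIABLES

For a class of criteria, consider the least $n$ such that every pattern of $m$ criteria of the class, in any number of variables, is also the pattern of $m$ criteria of that class on $R^n$. Denote it by $N_{\rm con}(m)$, $N_{\rm dif}(m)$ and $N_{\rm an}(m)$ for convex, differentiable convex and analytic convex criteria, respectively.

**4.1. Theorem.** *For every $m\ge3$,*
$$N_{\rm con}(m)=m-1,\qquad N_{\rm dif}(m)=2m-4,\qquad m^{-2}\,2^{m/2}\le N_{\rm an}(m)\le m^2\,2^{m/2}.$$
*The differentiable criteria in $2m-4$ variables can be chosen of class $C^\infty$.*

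For differentiable criteria write $g_k=\nabla\Phi^k(0)$. We use Karlin's conditions ([9]; see [13, Propositions 4.1 and 4.3]). If $\emptyset\ne S\in\mathcal U$, then $\sum_{k\in S}\lambda_kg_k=0$ for some nonzero $\lambda\ge0$. If this equation holds with all $\lambda_k>0$, then $S\in\mathcal U$. The minimal nonempty members of $\mathcal U$ will be called *atoms*.

**4.2. Lemma.** *Let the criteria be convex and differentiable, and let the pattern have $a$ atoms. For each atom $Z$, the gradients $g_k$, $k\in Z$, have rank $|Z|-1$ and satisfy a linear relation with positive coefficients. Moreover, $\operatorname{rank}\Phi'\le m-\min\{a,3\}$.*

Proof. By Karlin's conditions, a nonzero nonnegative relation on $Z$ exists, and every such relation has support $Z$. A second, independent relation could be combined with it to produce a nonzero nonnegative relation of smaller support. So the rank is $|Z|-1$.

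A linear dependence among two or three nonzero nonnegative vectors expresses one of them as a nonnegative combination of the others. Since no atom contains another, the relations belonging to any two or three atoms are independent. ■

Proof of Theorem 4.1.

*Convex criteria.* The upper bound is Theorem 3.1(a). The pattern $\{\emptyset,P\}$ has $c=1$, so it needs $m-1$ variables by Theorem 2.2.

*Differentiable criteria: the lower bound.* Let $Z=\{1,\dots,m-2\}$. Take variables $u\in R^{m-2}$ with $\sum u_k=0$, and $z\in R^{m-1}$. Define
$$\Phi^k=u_k+z_k^2\ \ (k\in Z),\qquad \Phi^{m-1}=\|u\|^2+z_{m-1}^2,\qquad \Phi^m=-\sum_{k<m}z_k .$$
The criteria in $Z$ have a nonnegative sum, while those in any proper subset of $Z$ can be made negative together. Thus $Z$ is an atom. Further, $F_P=F_{P^m}=\{0\}$. For $r<m$, the set $F_{P^r}$ is the nonnegative $z_r$-axis, so $P^r_==P\setminus\{r,m\}$. The only minimal class is $\{m\}$.

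Now take any differentiable convex criteria on $R^n$ with this pattern. By (2.2), the vectors $v^1,\dots,v^{m-1}$ are independent. Each of these $v^r$ lies in $D_k$ for $k\in Z\setminus\{r\}$, and so is orthogonal to the corresponding $g_k$. By the positive relation of Lemma 4.2, it is orthogonal to all $g_k$, $k\in Z$. These gradients have rank $m-3$. Hence
$$n\ge(m-1)+(m-3)=2m-4.$$

*Differentiable criteria: the upper bound.* Let differentiable convex criteria with pattern $\mathcal U$ be given, and let $V$ be the union of the $a$ atoms.

We first arrange that the criteria outside $V$ are linear. Introduce variables $t_j$, $j\notin V$, and put
$$\Psi^j=t_j\ \ (j\notin V),\qquad \Psi^k=\Phi^k(x)+\sum_{j\notin V}\theta\big(\Phi^j(x)-t_j\big)\ \ (k\in V).$$
These functions are differentiable, and they are convex because $\theta$ is convex and nondecreasing. The choice $t_j=\Phi^j(x)$ reproduces the old values, so the new pattern is contained in $\mathcal U$.

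Conversely, let $\emptyset\neq B\in\mathcal U$, and let $\Psi^k(x,t)\le0$ for $k\in B$. On an atom contained in $B$, the values $\Phi^k(x)$ are nonpositive and hence zero. All the $\theta$-terms must then vanish. Thus $\Phi^k(x)\le\Psi^k(x,t)\le0$ for $k\in B$, and all these values are zero. The pattern is therefore unchanged, and we rename the new criteria $\Phi^k$.

Take the cone system (3.2), with $y^S=\Phi'v^S$. Use the construction (3.3) with $Q=V$, but for $j\notin V$ replace $C_j$ by $\{x:(Gx)_j=0\}$. Conditions (β) and (γ) still hold. To check (α), let $\emptyset\ne A\in\mathcal U$ and $x\in C_A$. By (∗), applied to the nonempty set $A\cap V$, we have $Gx=\Phi'd$ with
$$d=\sum\alpha_Sv^S\in D_{A\cap V}.$$
For $j\in A\setminus V$, the criterion $\Phi^j$ is linear and $(\Phi'd)_j=0$. Hence $d\in D_A$ and $Gx\in Y_A$.

With $h_k$ built from $\theta$ as before, Lemmas 3.2 and 4.2 give $C^\infty$ criteria in at most
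$$m-\min\{a,3\}+|V|-1$$
variables. This is at most $2m-4$ if $a\ge3$, or if $a=2$ and $V\ne P$. If $a=1$, every $[z^S]_V$ is zero. The factor $M_V$ can then be omitted, leaving at most $m-1\le2m-4$ variables.

There remains the case of two atoms with $Z_1\cup Z_2=P$. The sets $Q_i=P\setminus Z_i$ are nonempty and disjoint. Replace the first two definitions in (3.3) by
$$X=Y_\emptyset\times M_{Q_1}\times M_{Q_2},\qquad w^S=(y^S,[z^S]_{Q_1},[z^S]_{Q_2}).$$
Then $\dim X\le(m-2)+(m-2)$, and only (α) needs proof. Let $\emptyset\ne A\in\mathcal U$, say $A\supseteq Z_1$, and let $x\in C_A$. Represent $x$ by (∗) with $Q=Q_1$. Write $Gx=y'+y''$, where $y'$ collects the terms with $S^\circ\supseteq Z_1$. These terms have $S^\circ\supseteq A$, so $y'\in Y_A$. The other terms have $S^\circ\supseteq Z_2$, so $y''$ vanishes on $Z_2$. Since $Gx$ and $y'$ vanish on $Z_1$, so does $y''$. Thus $y''=0$ and $Gx\in Y_A$.

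*Analytic criteria.* The upper bound is Theorem 3.1(c). For the lower bound we follow the counting method that Rónyai, Babai and Ganapathy [10] used for span programs. We need their bound on zero-patterns: if polynomials $f_i$ in $K$ variables have degrees with sum at most $\Delta$, then the set $\{i:f_i(\xi)=0\}$ takes at most $\binom{\Delta+K}{K}$ values as $\xi$ varies.

Let $\mathcal L$ consist of the subsets of $P^m$ of size $\lfloor(m-1)/2\rfloor$. Their number $L$ satisfies $2^{m-1}/m\le L\le2^{m-2}$. For each $\mathcal H\subseteq\mathcal L$ take variables $x_T$, $T\in\mathcal H$, and the criteria
$$\Phi^k=\sum_{T\in\mathcal H,\ k\notin T}x_T^2\ \ (k<m),\qquad \Phi^m=-\sum_{T\in\mathcal H}x_T .$$
The origin is a Pareto minimum. Its pattern $\mathcal U_{\mathcal H}$ contains $\{k\}$ for each $k<m$, and for $S\in\mathcal L$,
$$S\in\mathcal H\iff S\cup\{m\}\notin\mathcal U_{\mathcal H}. \tag{4.1}$$

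Realize $\mathcal U_{\mathcal H}$ by analytic convex criteria in $n=N_{\rm an}(m)$ variables. For $k<m$, the criterion $\Phi^k$ is then nonnegative, and its zero set is the subspace $D_k$. By (4.1), $S\in\mathcal H$ exactly when $\Phi^m$ takes a negative value on $D_S$, that is, when $g_m$ is not orthogonal to $D_S$. Let $H_k$, $k<m$, be the orthogonal projector onto $D_k^\perp$, and let $H_m=g_mg_m^{\mathsf T}$. Then
$$S\in\mathcal H\iff\operatorname{rank}\Big(H_m+\sum_{k\in S}H_k\Big)>\operatorname{rank}\sum_{k\in S}H_k .$$

The rank of a real symmetric matrix is determined by which coefficients of its characteristic polynomial vanish. So $\mathcal H$ is determined by the zero-pattern of $2Ln$ fixed polynomials, each of degree at most $n$, in the $K=mn^2$ entries of $H_1,\dots,H_m$. Consequently
$$2^L\le\binom{2Ln^2+K}{K}\le\big(e(1+2L/m)\big)^K\le2^{mK},$$
where the last step uses $m\ge3$ and $L\le2^{m-2}$. Hence $n^2\ge L/m^2\ge2^m/m^4$. ■

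## 5. COMPARISONS WITH CLASSICAL RESULTS

For affine criteria, and for strictly convex differentiable criteria, $m-1$ variables always suffice. To see this, apply Lemma 3.2 with $X=Y_\emptyset$ and $G$ the inclusion, taking $C_k=\{y:y_k=0\}$ in the first case and $C_k=\{0\}$ in the second. The larger numbers in Theorem 4.1 are thus due to directions of constancy that the gradients do not determine. These are what the conditions of [13] add to Karlin's.

Two examples show that the three classes have different patterns.

**5.1. Example.** Let $m=3$, and let $\mathcal U$ consist of $\emptyset$, $P$ and the three pairs. It is the pattern of convex criteria in two variables. For differentiable criteria, Lemma 4.2 would force all gradients to vanish, and the singletons would belong to $\mathcal U$. So no differentiable convex criteria have this pattern.

**5.2. Example.** On $R^3$ take
$$\Phi^k=x_k\ \ (k=1,2,3),\qquad \Phi^4=\sum_{1\le i<j\le3}\theta(-x_i-x_j).$$
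The nonempty members of the pattern are the sets $A\cup\{4\}$, with $A$ in the family of Example 5.1. If analytic convex criteria had this pattern, the zero set of $\Phi^4$ would be a subspace. The other three criteria, restricted to it, would contradict Example 5.1.

By Lemma 2.1 and Theorem 3.1(a), Frankl's union-closed sets conjecture (see [3]) is equivalent to the statement that some criterion always belongs to at least half of the members of the pattern. For analytic criteria, Karlin's multipliers identify such a criterion.

**5.3. Corollary.** *Let the criteria be convex and analytic, and let $\sum_{j\in P}\lambda_jg_j=0$ with $\lambda\ge0$. Every $k$ with $\lambda_k>0$ belongs to at least half of the members of $\mathcal U$.*

Proof. Let $k\notin A\in\mathcal U$. Consider the nonzero vectors $\mu\ge0$ that are supported in $P\setminus A$ and orthogonal to the subspace $Y_A$ of (3.2). The restriction of $\lambda$ is one of them. Among those with $\mu_k>0$, choose one with minimal support $T$. None of the vectors considered has support strictly inside $T$. Indeed, such a $\mu'$ would have $\mu'_k=0$, and subtracting a suitable multiple of it from $\mu$ would contradict minimality.

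Put $B=A\cup T$. By Gordan's theorem of the alternative and (ii), $S^\circ=A$ for $A\subseteq S\subsetneq B$, whereas $B^\circ\ne A$. Hence $B\in\mathcal U$ and $(B\setminus\{k\})^\circ=A$. So $A\mapsto B$ is an injection from the members without $k$ to the members with $k$. ■

**Conclusions.** The index sets $P^r_=(x^*)$ are subject only to transitivity and the inequality $n\ge m-c$, and quadratic criteria produce all of them. When several criteria may be given up, the three classes separate. In particular, some patterns of convex quadratic criteria need at least $m^{-2}2^{m/2}$ variables in every analytic convex realization, although $2m-4$ variables suffice for convex $C^\infty$ criteria. We have not determined the polynomial factor in $N_{\rm an}(m)$.
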